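# Tight Regret–Time Trade-offs for Reinforcement Learning in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation episodic reinforcement learning needs in a Lipschitz MDP when the learner examines states by evaluating distances. Let $d_S$ and $d$ be the covering dimensions of the state space and the state-action space. With $M$ distance evaluations over $K$ episodes, the minimax regret is $K^{1-1/(d+2)}+K(K/M)^{1/d_S}$, up to logarithms and powers of the horizon. For deterministic systems with a fixed start, the second term becomes $KM^{-1/(d+d_S)}$. The lower bounds hold for randomized learners that know the metric space and have unlimited memory.

Both regret–time pairs reported by Sinclair et al. for their algorithm AdaMB lie on the first curve. We also find the exact exponents of the work needed to identify a near-optimal policy, and characterize the cost of acting in each individual metric space. Finally, we show that a Lipschitz model gives a polynomial speed-up that Lipschitz values alone cannot give.

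## 1 Introduction

Reinforcement learning (RL) in a metric space rests on the idea that nearby states call for similar decisions. To use this idea, a learner must work out where each observed state lies. Regret bounds treat that step as free, but a controller with a latency limit has to pay for it.

Sinclair, Wang, Jain, Banerjee and Yu [1] proposed comparing algorithms on regret, time and storage together. Their model-based algorithm AdaMB has regret $K^{1-1/(d+d_S)}$ when $d_S>2$, which exceeds the statistical optimum $K^{1-1/(d+2)}$. Their comparison table has no lower bound on time, so it leaves open how much better one can do with the same computation. We answer this question for learners that access observed states through the metric.

| Algorithm | Regret | Time listed in [1] | Queries needed for this regret (Theorem 4.1) |
|---|---|---|---|
| AdaMB, $d_S>2$ [1] | $K^{1-\frac1{d+d_S}}$ | $K^{1+\frac{d_S}{d+d_S}}$ | $K^{1+\frac{d_S}{d+d_S}}$ |
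| AdaMB, $d_S\le2$ [1] | $K^{1-\frac1{d+d_S+2}}$ | $K^{1+\frac{d_S}{d+d_S+2}}$ | $K^{1+\frac{d_S}{d+d_S+2}}$ |
| Adaptive Q-learning [2] | $K^{1-\frac1{d+2}}$ | $K\log K$ | $K^{1+\frac{d_S}{d+2}}$ |
| Net-based Q-learning [4] | $K^{1-\frac1{d+2}}$ | $K^2$ | $K^{1+\frac{d_S}{d+2}}$ |
| Kernel-UCBVI [5] | $K^{1-\frac1{2d+1}}$ | $K^2$ | $K^{1+\frac{d_S}{2d+1}}$ |

*Table 1: Dependence on $K$. The times in the first three rows presuppose a partition tree of bounded degree, which a bound on the covering dimension does not supply.*

### 1.1 Our Contributions

We prove matching upper and lower bounds for four questions.

- **General systems.** Optimal regret costs $K^{1+d_S/(d+2)}$ queries. We give the whole trade-off below this budget.
- **Deterministic systems.** With a fixed start, an optimal policy can be executed with no queries, but finding one is expensive. The best regret in near-linear time is $K^{1-1/(d+\max\{2,d_S\})}$.
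- **Individual spaces.** The cost per step is governed by how strongly distances concentrate.
- **Policy identification.** Finding an $\epsilon$-optimal policy takes work $\epsilon^{-(d+d_S+2)}$ online and $\epsilon^{-(d+\max\{2,d_S\})}$ with a simulator.

These are oracle bounds. They do not restrict learners that can read the coordinates of a state, and the worst-case spaces have large doubling constants.

### 1.2 Related Work

**RL in Metric Spaces:** The exponent $1-1/(d+2)$ is optimal already for contextual bandits [6] and is attained in [2, 4]. The later analysis of AdaMB in [3] reaches it for $d_S\le2$ and adds zooming bounds, but still lists no lower bound on time. Deterministic systems are treated in [7]. Our online algorithms use the Q-learning update of [8], whose tolerance to aggregation is known from [4, 9].

**Resource Lower Bounds:** Memory and batch limits for Lipschitz bandits are studied in [10, 11]. Conditional hardness for RL with linear values appears in [13]. Chow and Tsitsiklis [12] obtain the exponent $d+d_S$ for a different problem, planning by deterministic algorithms that evaluate transition densities.

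**Distance and Kernel Queries:** The closest techniques come from outside RL. Krauthgamer and Lee [14] relate black-box nearest-neighbour search to doubling. The kernel query lower bounds of [17, 18] hide cluster labels behind pairwise comparisons, and Lemma 6.2 is a counting argument of that kind. Our invariant for individual spaces combines Pestov's view of concentration [15] with Dasgupta's splitting index [16]. We also borrow ball growing [19] and multilevel Monte Carlo [20].

The additional difficulty in RL is that rewards and later states carry information too, so a learner might succeed without locating states. Our constructions rule this out.

### 1.3 Outline of Paper

Section 2 sets up the model, Section 3 gives the algorithms, and Section 4 states the results. Section 5 sketches the lower bounds and Sections 6–8 prove them. The upper bounds are derived in the appendix.

## 2 Preliminaries

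### 2.1 MDP and Regret

The learner plays $K$ episodes of length $H$. At step $h$ of episode $k$ it is in state $X_h^k\in\mathcal S$ and plays $A_h^k\in\mathcal A$. It receives a reward $R_h^k\in[0,1]$ with mean $r_h(X_h^k,A_h^k)$ and moves according to $T_h(\cdot\mid X_h^k,A_h^k)$. Starting states are i.i.d. With $V^\star,Q^\star$ the optimal value functions, the regret is

$$R(K)=\mathbb E\sum_k\Big(V_1^\star(X_1^k)-\sum_hR_h^k\Big)=\mathbb E\sum_{k,h}\big(V_h^\star(X_h^k)-Q_h^\star(X_h^k,A_h^k)\big).$$

An output policy $\pi$ is *$\epsilon$-optimal* if $\mathbb E[V_1^\star(X_1)-V_1^\pi(X_1)]\le\epsilon$. A system is *deterministic* if its transitions are. Its rewards may still be noisy.

### 2.2 Metric and Lipschitz Assumptions

**Assumption 1.** The space $(\mathcal S,D)$ is compact, has diameter at most 1, and has an $\epsilon$-net of size at most $\epsilon^{-d_S}$ for every $\epsilon\le1$. The action space is $[0,1]^{d_A}$ with the sup norm. Here $d_S,d_A\ge1$ and $d=d_S+d_A$.

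**Assumption 2.** For the sum metric on $\mathcal S\times\mathcal A$, the functions $r_h$ and $Q_h^\star$ are 1-Lipschitz, and $T_h$ is 1-Lipschitz in the 1-Wasserstein distance.

Assumption 2 is that of [1] with all constants equal to one.

### 2.3 Access to the Metric

Each observed state arrives as a *handle*, a fresh name that carries no information. A *query* returns the distance between two points, each of which is a handle or a point of $\mathcal S$ named by the learner.

In the lower bounds, the learner knows $\mathcal S$ and all other computation is free. In particular coverings and packings are free, while testing whether an observed state lies in a given ball costs one query. Output policies may depend on the true state at no charge.

The learner makes at most $M$ queries. Acting already takes time $HK$, so we assume $M\ge HK$ in worst-case regret bounds. A *simulator* takes a step, a named state and an action, and returns a reward and a handle to the next state. *Work* is the total number of episodes, simulator calls and queries.

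### 2.4 Concentration of Distances

A finitely supported distribution $\mu$ on $\mathcal S$ is *$\epsilon$-spread* if every closed ball of radius $\epsilon$ has mass at most $1/2$. Define

$$\sigma_\tau(\mu)=\max_{y\in\mathcal S}\min_{t\in\mathbb R}\mu\{x:|D(x,y)-t|>\tau\},\qquad \lambda(\epsilon,\tau)=\sup_{\mu\ \epsilon\text{-spread}}\frac1{\sigma_\tau(\mu)},$$

with $\sup\emptyset=0$. A large $\lambda$ means that some spread distribution looks almost equidistant from every point. An oracle has *precision $\tau$* if its answers err by at most $\tau$. Oracles are exact unless a precision is stated.

Throughout, $c$ and $C$ are positive constants depending only on $d_S,d_A$. The symbols $\lesssim$, $\gtrsim$ and $\tilde\Theta$ also hide logarithms and powers of $H$. We set $p=\lceil d_S/d_A\rceil$ and assume $H\ge2p+2$.

## 3 Algorithm

Fix $\epsilon\le1$ and an $\epsilon$-net $\mathcal A_\epsilon$ of at most $\epsilon^{-d_A}$ actions. A *labeller* assigns a label $s_h^k$ to each observed state. It has *width $\rho$* if states that receive the same label at the same step are within distance $\rho$.

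**Labelled Q-learning:** Initialize $\bar Q_h(s,a)=H$. Let $\bar V_h(s)=\min\{H,\max_{a\in\mathcal A_\epsilon}\bar Q_h(s,a)\}$ and $\bar V_{H+1}=0$. Act greedily, breaking ties in a fixed order. On the $t$-th play of $(s,a)$ at step $h$, set

$$\bar Q_h(s,a)\leftarrow(1-\alpha_t)\bar Q_h(s,a)+\alpha_t\big[R_h^k+\bar V_{h+1}(s_{h+1}^k)+\beta_t+2\rho\big],$$

where $\alpha_t=\frac{H+1}{H+t}$ and $\beta_t=C\sqrt{H^3\log(2HK)/t}$. With one heap per label, an update takes logarithmic time.

**Lemma 3.1.** *Let $\epsilon\ge K^{-1/(d+2)}$. If the labeller has width $\rho\ge\epsilon$ and uses at most $\epsilon^{-d_S}$ labels per step, then $R(K)\lesssim K\rho$.*

We use three labellers and one planner.

**Scan:** Keep a list of observed states, called anchors, for each step. Compare a new state with all of them and return the first anchor within $2\epsilon$. If there is none, the state becomes an anchor.

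**Predict (deterministic systems):** First learn a model, one step at a time. Step 1 has a single anchor, and each anchor $s$ stores the action sequence that produced it. For each anchor $s$ and each $a\in\mathcal A_\epsilon$, spend one episode playing that sequence followed by $a$. Label the result by Scan and record the label as $\mathrm{next}(s,a)$. Then run Q-learning with $s_{h+1}=\mathrm{next}(s_h,a_h)$, making no more queries.

**Split (known space, precision $\tau$):** Start with a $\tau$-net of $\mathcal S$ as the candidate set. When a query at $y$ returns $t$, delete the candidates $z$ with $|D(z,y)-t|>2\tau$. Choose queries as follows.

- If the uniform distribution on the candidates is $\epsilon$-spread, query a point attaining its $\sigma_{2\tau}$.
- Otherwise, query the centre $y$ of an $\epsilon$-ball that contains more than half of the candidates. If $t\le\epsilon+2\tau$, stop and return the point nearest to $y$ in a fixed $\epsilon$-net.

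**Multilevel Planning (known space, simulator):** Let $\epsilon=2^{-J}$. Let $Z_j$ be a $2^{-j}$-net of size at most $2^{jd_S}$, and let $z_j(x)$ be its point nearest to $x$, found by scanning. Set $\hat V_{H+1}=0$ and work backwards in $h$. For each $(z,a)\in Z_J\times\mathcal A_\epsilon$, let $\hat Q_h(z,a)$ estimate

$$r_h(z,a)+\hat V_{h+1}(z_0)+\sum_{j=1}^J\mathbb E_{X\sim T_h(\cdot\mid z,a)}\big[\hat V_{h+1}(z_j(X))-\hat V_{h+1}(z_{j-1}(X))\big],$$

where $z_0$ is the only point of $Z_0$. Use $\lceil CJ^24^{J-j}\log(2H/\epsilon)\rceil$ fresh samples for term $j$, and the number given by $j=0$ for the reward. Then take the Lipschitz envelope used in [1]:

$$\hat V_h(x)=\min_{z\in Z_J}\Big\{\max_{a\in\mathcal A_\epsilon}\hat Q_h(z,a)+D(x,z)\Big\}.$$

## 4 Main Results

### 4.1 Worst-Case Regret Guarantees

The worst-case lower bounds have the following form: there is a space on which every learner suffers the stated loss for some MDP. Assumptions 1 and 2 hold unless we say otherwise.

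**Theorem 4.1.** *With $M$ queries, the worst-case regret is at least*

$$c\Big(K^{1-\frac1{d+2}}+HK\,(HK/M)^{1/d_S}\Big).$$

*Q-learning with Scan achieves $R(K)\lesssim K^{1-\frac1{d+2}}+K(K/M)^{1/d_S}$ in time $\lesssim M$, without knowing $\mathcal S$.*

**Theorem 4.2.** *On deterministic systems with a fixed starting state, the worst-case regret with $M$ queries is at least*

$$c\Big(K^{1-\frac1{d+2}}+KM^{-\frac1{d+d_S}}\Big).$$

*Q-learning with Predict matches this bound up to logarithms and powers of $H$, in time $\lesssim M$ and without knowing $\mathcal S$. It does so even if the starting states vary within a set of diameter $K^{-1/(d+2)}$.*

**Comparison to AdaMB:** Substituting either running time of AdaMB for $M$ in Theorem 4.1 returns exactly its regret exponent. In this model, therefore, neither entry of either AdaMB row of Table 1 can be improved by a power of $K$ without worsening the other. Theorem 4.2 gives the exponent $d+d_S$ a second meaning. For $d_S>2$, regret $K^{1-1/(d+d_S)}$ is the best possible in near-linear time, even on deterministic systems.

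**Comparison to Model-Free Methods:** Scan uses only the Lipschitz property of $Q^\star$, whereas Predict relies on Lipschitz transitions. The stronger assumption does not improve the minimax regret exponent, but it does save time.

**Corollary 4.3.** *Consider deterministic systems whose starting states lie in a set of diameter $\eta$, where $0<\eta\le K^{-1/(d+2)}$. Under Assumption 2, regret $\lesssim K^{1-1/(d+2)}$ is achievable in time $\lesssim K+K^{(d+d_S)/(d+2)}$. If only $r_h$ and $Q_h^\star$ are assumed 1-Lipschitz, that regret requires $M\gtrsim K^{1+d_S/(d+2)}$.*

The two costs differ by a factor $K^{\min\{2,d_S\}/(d+2)}$.

### 4.2 Guarantees for a Given Metric Space

**Theorem 4.4.** *Fix any space satisfying Assumption 1 and let $0<\tau\le\epsilon/8$, with $\epsilon\le1$.*

1. *If $M<HK\lambda(\epsilon,\tau)/40$, there are an MDP and an oracle of precision $\tau$ for which every learner has $R(K)\ge cHK\epsilon/\log(2/\epsilon)$. This holds even if the learner knows the MDP.*
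2. *If $\epsilon\ge K^{-1/(d+2)}$, Q-learning with Split has $R(K)\lesssim K\epsilon$ for every oracle of precision $\tau$. It makes at most $C(1+\lambda(\epsilon,2\tau))\log(1/\tau)$ queries per step.*

If $\mathcal S$ has doubling constant $\kappa$, then $\lambda(\epsilon,2\tau)\le2\kappa^3$ (Appendix B). This recovers the logarithmic cost of searching a tree of bounded degree.

### 4.3 Policy-Identification Guarantees

Part of the cost in Theorem 4.1 comes from executing a policy. The next result charges only for learning one.

**Theorem 4.5.** *For $\epsilon\le1/128$, the worst-case work needed to output an $\epsilon$-optimal policy is as follows.*

1. *Online, it is $\tilde\Theta(\epsilon^{-(d+d_S+2)})$. The lower bound holds for queries alone, even with unlimited free episodes.*
2. *With a simulator, it is $\tilde\Theta(\epsilon^{-(d+\max\{2,d_S\})})$. The same rate holds for deterministic systems with a fixed start, with or without a simulator.*

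For $d_S>2$, the policy-identification bound of [1] is $\epsilon^{-(d+d_S)}$ episodes. Fewer episodes suffice, but the total work cannot fall below this order.

## 5 Proof Sketch

**Hard Spaces (Section 6):** We use a spider with about $\delta^{-d_S}$ legs of length $\delta$. A distance reveals only whether two points share a leg, so locating a state on a random leg takes about $\delta^{-d_S}$ queries.

**Acting (Section 7):** If each state is drawn afresh and the best action depends on its location, the learner must pay this price at most steps.

**Learning (Section 8):** Each leg is indexed by a uniformly random class and a bit. The useful information is in the bit, and we make the bit unobservable until the class has been matched. In the deterministic construction, one of $\delta^{-d}$ transitions sets the bit, and collecting the reward requires knowing the class. In the stochastic construction, the bit complements the reward, so every unmatched sample is a fair coin. The learner then has to match $\delta^{-(d+2)}$ samples.

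## 6 Spiders, Hits and Needles

For an integer $m\ge1$, put $\delta=1/(2m)$, $N=\lfloor m^{d_S}\rfloor$ and $A=m^{d_A}$. Then

$$m^{d_S}\le 2N\le\delta^{-d_S},\qquad NA\ge m^d/2,\qquad N^2A\ge m^{d+d_S}/4,\qquad A^p\ge N.\tag{1}$$

The spider $\mathcal S_m$ consists of $2N$ copies of $[0,\delta]$ glued at $0$. Its legs are indexed by $i=(b,v)\in\{0,1\}\times\mathbb Z_N$. We call $b$ the *bit* and $v$ the *class*. The distance between $(i,t)$ and $(i',t')$ is $|t-t'|$ if $i=i'$, and $t+t'$ otherwise.

Divide $\mathcal A$ into $A$ cubes of side $2\delta$. Let $j(a)\in\{0,\dots,A-1\}$ index the cube of $a$, and let $w(a)\in[0,\delta]$ be the distance from $a$ to that cube's boundary.

**Lemma 6.1.** *The space $\mathcal S_m$ satisfies Assumption 1. Suppose an MDP on it has transitions*

$$((i,t),a)\mapsto\big(\Phi_h(i,j(a)),\ \min\{t,w(a)\}\big)$$

*before some step $h_0$, and moves to the centre from then on. Suppose its only nonzero mean reward is at step $h_0$ and equals a constant plus $\chi(i,j(a))\min\{t,w(a)\}$, where $|\chi|\le1$. Then it satisfies Assumption 2.*

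*Proof.* For $\epsilon\ge\delta$, the centre is an $\epsilon$-net. For $\epsilon<\delta$, each leg needs $\lceil\delta/(2\epsilon)\rceil\le\delta/\epsilon$ points, and $2N\delta/\epsilon\le\delta^{1-d_S}/\epsilon\le\epsilon^{-d_S}$.

Consider two state-action pairs. If they share $i$ and $j$, their values of $\min\{t,w\}$ differ by at most $|t-t'|+\|a-a'\|$. If the legs differ, the two values sum to at most $t+t'$, which is the distance between the states. If the cubes differ, they sum to at most $w(a)+w(a')\le\|a-a'\|$. So transitions and rewards are 1-Lipschitz.

By backward induction, $Q_h^\star$ has the same form as the reward for $h\le h_0$, with $\chi_{h_0}=\chi$ and $\chi_h(i,j)=\max\{0,\max_{j'}\chi_{h+1}(\Phi_h(i,j),j')\}$. Hence it is 1-Lipschitz too. ∎

Let $(F_u)$ be countably many independent uniform elements of $\mathbb Z_N$. A *test* asks whether $F_u=v$, or whether $F_u-F_{u'}=v$ for some $u'\ne u$. An index is *hit* when it takes part in a successful test.

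**Lemma 6.2.** *Suppose a randomized procedure makes at most $n$ tests and, until $u$ is hit, depends on $F_u$ only through test outcomes. Then the expected number of indices hit is at most $4n/N$.*

*Proof.* Fix $u$ and condition on all randomness except $F_u$. Each test involving $u$ now probes one value of $F_u$. Consider the run in which all these tests fail, and let $q\le N$ be the number of distinct values it probes. Then $u$ is hit with probability $q/N$.

The true run reaches the $i$-th distinct probe with probability $1-(i-1)/N$. So it makes at least $q/2$ tests involving $u$ in expectation. Therefore

$$\Pr(u\text{ is hit})\le\tfrac2N\,\mathbb E[\text{number of tests involving }u].$$

Sum over $u$, noting that each test involves at most two indices. ∎

The last tool is the standard bandit argument of [21].

**Lemma 6.3.** *Let $\theta$ be uniform on $n$ arms. Pulling arm $j$ with a chosen strength $0\le t\le\delta\le1/4$ returns a Bernoulli variable of mean $\frac12+t\mathbf 1\{j=\theta\}$. After at most $q$ pulls, any guess equals $\theta$ with probability at most $1/n+\delta\sqrt{2q/n}$.*

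*Proof.* Let $P_j$ be the law of the run when $\theta=j$, and $P_0$ its law when all means are $1/2$. Let $q_j$ count the pulls of $j$. Since $-\frac12\ln(1-4t^2)\le4\delta^2$, the chain rule gives $\mathrm{KL}(P_0\|P_j)\le4\delta^2\,\mathbb E_0q_j$. By Pinsker's inequality,

$$P_j(\text{guess}=j)\le P_0(\text{guess}=j)+\delta\sqrt{2\,\mathbb E_0q_j}.$$

Average over $j$ and use concavity of the square root. ∎

## 7 The Cost of Acting

**Lemma 7.1.** *Let $\mu$ be finitely supported, and let $U_0,U_1$ be sets of mass at least $1/8$ at distance at least $\Delta$ from each other. If $M\sigma_\tau(\mu)\le HK/40$, then some MDP and some oracle of precision $\tau$ force $R(K)\ge HK\Delta/32$.*

*Proof.* Draw every state independently from $\mu$. Writing $a_1$ for the first coordinate of $a$, use the reward

$$r_h(x,a)=1-a_1\big(\Delta-D(x,U_0)\big)_+-(1-a_1)\big(\Delta-D(x,U_1)\big)_+.\tag{2}$$

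This function is 1-Lipschitz and $Q_h^\star-r_h$ is constant, so Assumption 2 holds.

Write $\sigma=\sigma_\tau(\mu)$. For each $y$, fix a minimizing value $t_y$ in the definition of $\sigma$. Suppose an observed state $x$ is compared with a named point or earlier state $y$. The oracle gives the *default* answer $t_y$ if $|D(x,y)-t_y|\le\tau$, and the true distance otherwise.

Fix a step, and condition on the entire past and on the learner's random seed. Suppose all queries about the current state receive default answers. Then the learner makes a determined number $q$ of such queries and plays a determined action $a$. Call the step *cheap* if $q\sigma\le1/16$.

At a cheap step, all answers are default with probability at least $15/16$. This event meets each $U_b$ in mass at least $1/16$. The expected loss is therefore at least $\frac1{16}(a_1\Delta+(1-a_1)\Delta)=\Delta/16$.

At any other step, the first $\lfloor1/(16\sigma)\rfloor$ answers are default with probability at least $15/16$. In that case the learner makes more than $1/(16\sigma)$ queries. The expected number of such steps is thus at most $\frac{256}{15}M\sigma\le HK/2$. So at least half of the steps are cheap in expectation. ∎

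**Lemma 7.2.** *Every $\epsilon$-spread $\mu$ admits such sets with $\Delta\ge c\epsilon/\log(2/\epsilon)$.*

Lemma 7.2 is proved in Appendix B. Together with Lemma 7.1, it proves Theorem 4.4(1).

*Proof of the second term in the lower bound of Theorem 4.1.* Take $m=\lceil(40M/(HK))^{1/d_S}\rceil$, and let $\mu$ be uniform on the tips of $\mathcal S_m$. Every point is equidistant from all tips but at most one, so $\sigma_0(\mu)\le1/(2N)\le HK/(40M)$. Let $U_b$ be the tips with bit $b$. Lemma 7.1 with $\tau=0$ and $\Delta=\delta$ gives $R(K)\ge HK/(64m)$. ∎

*Proof of the lower bound in Corollary 4.3.* Take $m=\lceil(40M/K)^{1/d_S}\rceil$. Start at radius $t_0=\min\{\eta/2,\delta\}$ on a uniformly random leg. Step 1 maps $(i,t)$ to $(i,\min\{\delta,\delta t/t_0\})$. Step 2 pays (2), with the sets just used and $\Delta=\delta$, and moves to the centre. All other rewards vanish. Since $\max_ar_2(x,a)=1$ everywhere, $Q_1^\star$ is constant. So every $r_h$ and $Q_h^\star$ is 1-Lipschitz.

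Distances within an episode are known in advance. Comparing one of its states with a previously fixed point gives a predetermined answer, except with probability at most $1/(2N)$. The proof of Lemma 7.1 therefore applies with episodes in place of steps. It gives $R(K)\ge K\delta/32\ge cK(K/M)^{1/d_S}$. ∎

## 8 The Cost of Learning

In this section $m\ge4$, and every MDP has the form in Lemma 6.1. The instances are random, so a bound on the average loss gives a hard instance for each learner.

An *addition block* consists of $p$ steps. Its $i$-th step keeps the bit and adds $j(a)A^{i-1}$ to the class, modulo $N$. By (1), the learner can add any residue it likes. Playing the centres of the cubes keeps the radius at $\delta$.

### 8.1 Deterministic Systems

**Proposition 8.1.** *There is a random deterministic system, with a fixed start and known noiseless rewards, with the following property. Every learner with work at most $m^{d+d_S}/64$ has regret at least $K\delta/2$, and its output policy has expected loss at least $\delta/2$. This holds even with a simulator.*

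*Proof.* For $u\in\mathbb Z_N\times\{0,\dots,A-1\}$, draw independent uniform $F_u\in\mathbb Z_N$. Independently, draw one uniform index $u^\star$. Episodes start at the tip of leg $(0,0)$ and pass through four stages.

1. An addition block.
2. A gate. From class $v$ under action $a$, put $u=(v,j(a))$ and move to leg $(\mathbf 1\{u=u^\star\},F_u)$.
3. A second addition block.
4. A final step, which pays $\min\{t,w(a)\}$ on leg $(1,0)$ and nothing elsewhere.

Selecting $u^\star$ and then adding $-F_{u^\star}$ earns the optimal value $\delta$.

Compare this with the *null system*, which has the same $F$ but whose gate always outputs bit 0. In both systems, the learner knows the radius of every observed state. It also knows the leg, unless the state has passed through the gate. In that case the class is $F_u+e$ for a known index $u$ and a known offset $e$.

In the null run, record a test of class equality whenever a state with index $u$ is compared with a known point or with a state of another index. For each episode, also record the test of whether its final class is $0$. The test outcomes determine everything the learner sees, and their number is at most the work. The null run is independent of $u^\star$. So Lemma 6.2 and (1) give

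$$\Pr(u^\star\text{ is hit in the null run})\le\frac1{NA}\cdot\frac4N\cdot\frac{m^{d+d_S}}{64}\le\frac14.$$

Suppose $u^\star$ is not hit. We claim that the real and null runs, with the same seed, coincide. Only states with index $u^\star$ differ between the systems, and they can enter an observation in three ways.

- Such a state is compared with a known point or with a state of another index. The classes differ, so both systems return the sum of the radii.
- Two such states are compared. Within either system they have equal bits, so the answer depends only on their offsets and radii.
- Such a state reaches the final step. Its class is nonzero, so it earns nothing.

The claim follows by induction over the observations. Thus, with probability at least $3/4$, no episode earns any reward.

The policy output in the null run selects a gate index independently of $u^\star$. So the real output policy has value zero with probability at least $3/4-1/(NA)\ge1/2$. ∎

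**Proposition 8.2.** *There is a random deterministic system, with a fixed start and Bernoulli rewards, for which the same two conclusions hold whenever episodes and simulator calls number at most $m^{d+2}/16$. Queries may be unlimited.*

*Proof.* Start at the tip of leg $(0,0)$ and use one addition block. Then pay a Bernoulli reward of mean $\frac12+\min\{t,w(a)\}\mathbf 1\{(v,j(a))=u^\star\}$, with $u^\star$ uniform. The transitions are known, so queries reveal nothing. Apply Lemma 6.3 with $n=NA$. The index played in any given episode, or by the output policy, equals $u^\star$ with probability at most $1/(NA)+1/4\le1/2$. Any other index loses $\delta$. ∎

Taking $m=\max\{4,\lceil(16K)^{1/(d+2)}\rceil\}$ in Proposition 8.2 gives the first term of the lower bounds in Theorems 4.1 and 4.2. Since $K+M\le2M$, taking $m=\max\{4,\lceil(128M)^{1/(d+d_S)}\rceil\}$ in Proposition 8.1 gives the second term in Theorem 4.2. In each theorem, we use the instance for whichever term is larger.

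### 8.2 Stochastic Systems

**Proposition 8.3.** *There is a random MDP on which every online learner with $M\le m^{d+d_S+2}/512$ queries outputs a policy of expected loss at least $\delta/8$, however many episodes it plays.*

*Proof.* For each class $v$, draw an independent uniform $\theta_v\in\{0,\dots,A-1\}$. Episode $k$ starts at the tip of a uniformly random leg $(b_k,F_k)$. The only reward is at step 1. On leg $(b,v)$ it is Bernoulli with mean

$$\tfrac12+(2b-1)\min\{t,w(a)\}\,\mathbf 1\{j(a)=\theta_v\}.$$

We simulate the learner using $N$ bandit problems. Pulling $a$ in problem $v$ returns a Bernoulli variable of mean $\frac12+w(a)\mathbf 1\{j(a)=\theta_v\}$. Let $Y_k$ be a pull of $A_1^k$ in problem $F_k$. The real reward is distributed as $Y_k$ if $b_k=1$, and as $1-Y_k$ if $b_k=0$.

Treat each query about starting states as a test of class equality. Its answer depends on $b_k$ only if the test succeeds. We can therefore generate episode $k$ lazily.

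- If $k$ is hit before its action is chosen, draw $b_k$ uniformly. Pull $Y_k$ when the action is played.
- Otherwise, report a fair coin $R_1^k$ as the reward. If $k$ is hit later, pull $Y_k$ at that moment and set $b_k=\mathbf 1\{R_1^k=Y_k\}$.

This simulation has the correct law. In the second case, $b_k$ is still an independent fair bit when the action is chosen. The real reward is then a fair coin independent of $Y_k$, of $F_k$ and of the past, and it determines $b_k$ from $Y_k$ as stated.

The simulation pulls only for episodes that are hit, and before a hit it uses $F_k$ only in tests. By Lemma 6.2, the numbers $q_v$ of pulls in the $N$ problems satisfy $\sum_v\mathbb Eq_v\le4M/N$.

Let $\hat\theta_v$ be the cube chosen by the output policy at the tip of leg $(1,v)$. Put $q=A/(32\delta^2)$. Apply Lemma 6.3 to problem $v$, halting the simulation just before $q_v$ would exceed $q$. This gives

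$$\Pr(\hat\theta_v=\theta_v)\le\Pr(q_v>q)+\tfrac1A+\tfrac14.$$

By Markov's inequality and (1), the average of the first term over $v$ is at most $4M/(N^2q)=128\delta^2M/(N^2A)\le1/4$. As $A\ge4$, at least a quarter of the guesses are wrong in expectation. Each wrong guess loses $\delta$ at a starting state of probability $1/(2N)$. ∎

For the lower bounds of Theorem 4.5, take $m=\lfloor1/(32\epsilon)\rfloor\ge4$, so that $\delta/8>\epsilon$. Proposition 8.3 gives part 1, and Propositions 8.1 and 8.2 give part 2.

## 9 Conclusion

Covering dimension controls the number of samples needed in a Lipschitz MDP. When states are examined through distances, processing those samples can cost a further factor $\epsilon^{-d_S}$. A deterministic Lipschitz model or a simulator removes part of this cost, and the exponent $d+d_S$ of [1] is what remains when $d_S>2$.

Our bounds leave gaps of logarithms and powers of $H$. It is also open how the trade-off moves from Theorem 4.2 to Theorem 4.1 as the transition noise grows.

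## A Derivation of the Upper Bounds

**Scan (Theorem 4.1).** Anchors at a given step are more than $2\epsilon$ apart, so there are at most $\epsilon^{-d_S}$ of them. The width is $4\epsilon$, and there are at most $HK\epsilon^{-d_S}$ queries. Apply Lemma 3.1 with $\epsilon=\max\{K^{-1/(d+2)},(HK/M)^{1/d_S}\}$.

**Predict (Theorem 4.2 and Corollary 4.3).** Take $\epsilon=\max\{K^{-1/(d+2)},(H/M)^{1/(d+d_S)}\}$. Building the model uses at most $H\epsilon^{-d}\le HK\epsilon^2$ episodes and $H\epsilon^{-(d+d_S)}\le M$ queries.

Let $f_h$ be the transition maps. They are 1-Lipschitz, and starting states are within $\epsilon$ of each other. So replaying the sequence stored at anchor $s$ ends within $\epsilon$ of $s$, and hence

$$D\big(f_h(s,a),\mathrm{next}(s,a)\big)\le3\epsilon.$$

By induction, $X_h^k$ lies within $3h\epsilon$ of its predicted anchor. The width is at most $6H\epsilon$, and Lemma 3.1 applies.

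**Split (Theorem 4.4(2)).** The net point nearest to the true state is never deleted. Each query except the last deletes at least a fraction $1/\max\{2,\lambda(\epsilon,2\tau)\}$ of the candidates. There are at most $\tau^{-d_S}$ candidates initially, which gives the query bound. The returned point is within $2\epsilon+3\tau\le3\epsilon$ of the state. Lemma 3.1 therefore applies with width $6\epsilon$.

**Online identification (Theorem 4.5).** Run Q-learning with Scan or Predict at scale $K^{-1/(d+2)}$, and output the policy of a uniformly random episode. Its expected loss is $R(K)/K$, which is at most $\epsilon$ for some $K\lesssim\epsilon^{-(d+2)}$. The work is $\lesssim\epsilon^{-(d+2+d_S)}$ for Scan and $\lesssim\epsilon^{-(d+2)}+\epsilon^{-(d+d_S)}$ for Predict.

**Multilevel Planning (Theorem 4.5).** Since $\hat V_{h+1}$ is 1-Lipschitz, the level-$j$ difference is at most $3\cdot2^{-j}$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ every level is estimated within $\epsilon/J$ and every reward within $\epsilon$.

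Let $e_h=\|\hat V_h-V_h^\star\|_\infty$. The sum over levels telescopes and $D(X,z_J(X))\le\epsilon$, so $|\hat Q_h-Q_h^\star|\le e_{h+1}+3\epsilon$ on the net. Maximizing over $\mathcal A_\epsilon$ and taking the envelope gives $e_h\le e_{h+1}+5\epsilon$. The policy that is greedy at $z_J(x)$ thus has expected loss at most $CH^2\epsilon$.

For each net pair, the work is

$$\lesssim\sum_{j=0}^J4^{J-j}\,2^{jd_S}\lesssim\epsilon^{-\max\{2,d_S\}}.$$

There are at most $H\epsilon^{-d}$ pairs. Tabulating $\hat V_h$ on the nets costs $C\epsilon^{-2d_S}\le C\epsilon^{-(d+d_S)}$ per step. Rescaling $\epsilon$ by $CH^2$ completes the proof.

## B Proofs for Technical Results

*Proof of Lemma 3.1.* We follow [8]. Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. For $t\ge1$ these weights sum to one, and Lemma 4.1 of [8] states that

$$\frac1{\sqrt t}\le\sum_{i\le t}\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad\sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.$$

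A superscript $k$ denotes the tables at the start of episode $k$. Put $\phi_h^k=\bar V_h^k(s_h^k)-V_h^\star(X_h^k)$. Suppose $(s_h^k,a)$ was played at step $h$ in the earlier episodes $k_1,\dots,k_t$, with $t\ge1$. Unrolling the update gives

$$\bar Q_h^k(s_h^k,a)-Q_h^\star(X_h^k,a)=\sum_{i\le t}\alpha_t^i\big[\phi_{h+1}^{k_i}+\xi_i+\zeta_i+\beta_i+2\rho\big].$$

Here $\zeta_i=Q_h^\star(X_h^{k_i},a)-Q_h^\star(X_h^k,a)$ lies in $[-\rho,\rho]$. The terms $\xi_i=R_h^{k_i}+V_{h+1}^\star(X_{h+1}^{k_i})-Q_h^\star(X_h^{k_i},a)$ are martingale differences bounded by $H$.

Number the labels in order of first use. There are at most $\epsilon^{-d}\le K$ label-action pairs per step. By Azuma's inequality and a union bound, with probability at least $1-1/(HK)$ we have $|\sum_i\alpha_t^i\xi_i|\le\beta_t$ for all steps, pairs and $t$. On this event,

$$\rho\le\bar Q_h^k(s_h^k,a)-Q_h^\star(X_h^k,a)-\sum_i\alpha_t^i\phi_{h+1}^{k_i}\le3\beta_t+3\rho.$$

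Untried pairs have value $H$, and $\mathcal A_\epsilon$ contains an action within $\rho$ of an optimal one. So the left inequality gives $\phi_h^k\ge0$ by backward induction on $h$.

Now apply the right inequality to the action played and sum over $k$. Write $\Psi_h=\sum_k\phi_h^k$ and $G_h=\sum_k(V_h^\star(X_h^k)-Q_h^\star(X_h^k,A_h^k))$. Then

$$\Psi_h+G_h\le\big(1+\tfrac1H\big)\Psi_{h+1}+H\epsilon^{-d}+6\beta_1\sqrt{K\epsilon^{-d}}+3K\rho.$$

Multiply by $(1+1/H)^{h-1}\le e$ and sum over $h$. The $\Psi$ terms telescope. Since $\epsilon^{-d}\le K\epsilon^2$, we get $\sum_hG_h\lesssim K\rho$. The failure event adds at most $H$. ∎

*Proof of Lemma 7.2.* Let $y_1,\dots,y_n$ be an $\epsilon/2$-net with $n\le(2/\epsilon)^{d_S}$. Put $J=\lceil9\ln(n+1)\rceil$ and $\Delta=\epsilon/(2J)$.

Process the centres in order. At $y_i$, let $g_j$ be $1/n$ plus the mass of the remaining points within $\epsilon/2+j\Delta$ of $y_i$. Since $g_J/g_0\le n+1<(9/8)^J$, some $j<J$ has $g_{j+1}\le\frac98g_j$. Remove the remaining points within radius $\epsilon/2+j\Delta$ as a cluster, and discard those in the next shell of width $\Delta$.

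Every point is eventually clustered or discarded. The discarded mass is at most $\frac18(1+n\cdot\frac1n)=\frac14$. Clusters are at least $\Delta$ apart, and each has mass at most $1/2$ because $\mu$ is spread. Add clusters to $U_0$ until its mass reaches $1/8$. It then has mass at most $5/8$, so the other clusters form a set $U_1$ of mass at least $1/8$. ∎

*Proof of the doubling bound.* Let $\mu$ be $\epsilon$-spread, and choose $\epsilon'\ge\epsilon$ such that $\mu$ is $\epsilon'$-spread but not $2\epsilon'$-spread. Some ball of radius $2\epsilon'$ has mass above $1/2$. So some ball of radius $\epsilon'/4$, centred at a point $y$, has mass at least $1/(2\kappa^3)$. The points farther than $\epsilon'$ from $y$ have mass at least $1/2$. An interval of length $4\tau\le\epsilon'/2$ cannot contain distances to $y$ from both sets. Hence $\sigma_{2\tau}(\mu)\ge1/(2\kappa^3)$. ∎
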